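\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pbar}{\overline{p}}
\newcommand{\pund}{\underline{p}}
\newcommand{\Tbar}{\overline{T}}
\newcommand{\Tund}{\underline{T}}
\newcommand{\hbarr}{\overline{h}}
\newcommand{\hund}{\underline{h}}

\title{Dynamic Disclosure with Detrended Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Kolb and Zhou's theorem that their game of disclosure about an evolving binary state has a unique equilibrium when evidence is timestamped. Removing mean reversion from beliefs gives each piece of evidence a constant value. In these units the equilibrium value of silence cannot rise, so it equals a static disclosure threshold at every date. The argument covers all parameters, mixed strategies, and off-path histories. The same units shorten the proofs of their two theorems without timestamps. With an absorbing bad state, the equilibrium that is unique within the three-phase class has a closed-form purging phase. With a stationary prior and a sufficiently impatient sender, there is an equilibrium with periodic bursts of bad evidence.
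\end{abstract}

\section{Introduction}

An inspection report describes a building as it stood on the day of the visit, and a credit check describes a borrower on the day it was run. Such documents lose relevance as they age. An owner deciding when to show one must consider both what it says and how old it will be taken to be.

\citet{KZ} model this decision. A sender receives, at a random date, one verifiable observation of a two-state Markov chain and chooses when to reveal it. Their main theorem on timestamped evidence says that there is exactly one equilibrium. Good evidence is revealed on arrival, and bad evidence after a deterministic wait, or never if the bad state is absorbing. The difficulty is that the belief following silence and the belief following each possible disclosure all move over time, and the first is endogenous. Their proof compares these paths in eight lemmas and a corollary. It treats good and bad evidence separately, excludes jumps in beliefs, and establishes single crossing before solving for the delay.

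We prove the same theorem by a change of units and one monotonicity argument. Measure a belief by its distance from the steady state, scaled up to undo mean reversion. Each timestamped piece of evidence then has a value that never changes. A sender discloses only when this value is at least the value of silence. Every disclosure therefore removes a weakly above-average member of the silent pool, and the value of silence cannot rise. It follows that, at each date, evidence worth more than silence has been disclosed and evidence worth less has not. This is the equilibrium condition of a static disclosure game, and it has one solution. Continuity, single crossing, and immediate disclosure of good evidence all follow from that solution.

The change of units also helps when evidence has no timestamp. For an absorbing bad state, Kolb and Zhou show that there is a unique equilibrium in a three-phase class, in which good evidence is first stockpiled, then purged at random, and finally disclosed on arrival. They study the purging phase through the phase diagram of a nonlinear system. We show that the incentive to wait has the sign of the derivative of a single index. The index is constant during purging, which solves that phase explicitly. For a stationary prior and a sufficiently impatient sender, we also shorten their construction of an equilibrium in which bad evidence comes out in periodic bursts.

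The three theorems below are Kolb and Zhou's and carry their numbering. Our contribution is the proofs and the explicit purging solution, and we use none of their results as an input. Section \ref{sec:model} sets out the model and the change of units. Sections \ref{sec:ts} and \ref{sec:nts} treat evidence with and without timestamps. Section \ref{sec:disc} comments on the scope of the arguments. Proofs are in the Appendix.

\subsection*{Related literature}

The static threshold we use is that of \citet{Dye} and \citet{JK}, in which a silent sender may simply be uninformed. Jung and Kwon show that the threshold falls as the sender becomes more likely to be informed. \citet{ADK} let information about a fixed value arrive at a random date. Their benchmark without public news, in which disclosure follows the falling static threshold, is the closest antecedent of our argument, and the idea of solving the game date by date belongs to that literature. We show that timestamped evidence about a mean-reverting state can be put in this form. The distribution of values then depends on the arrival date, so we prove what we need directly.

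That the threshold is the lowest possible value of silence is the Minimum Principle of \citet{ADK}; see also \citet{OG} and \citet{GKS}. \citet{KSS} study a value that follows a random walk, with evidence that cannot be held for later disclosure.

Our rescaling is the standard martingale associated with a two-state chain. Several individual steps also appear in \citet{KZ}: the observation that a disclosing sender must be at least as good as the silent pool, the exclusion of an atom at the end of purging, the comparison of the remaining stock with an unpurged one, and the choice of the gap between bursts.

\section{Model}\label{sec:model}

The model is that of \citet{KZ}. Time is continuous. An unobserved state $\theta_t\in\{0,1\}$ leaves state $i$ at rate $\lambda_i$, where $\lambda_1>0$ and $\lambda_0\geq0$. The prior is $p_0=\Pr(\theta_0=1)\in(0,1)$. At an independent exponential time $\tau$ with rate $\mu>0$, the sender privately receives evidence of $\theta_\tau$. We call it good if $\theta_\tau=1$ and bad otherwise. He chooses a disclosure date $\sigma\in[\tau,\infty]$, where $\sigma=\infty$ means never. Disclosure shows the receiver $(\theta_\tau,\tau)$ with timestamps and only $\theta_\tau$ without them. The sender maximizes $\E\int_0^\infty e^{-rt}\pi_t\,dt$, where $r>0$ and $\pi_t$ is the receiver's c\`adl\`ag belief that $\theta_t=1$.

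A strategy assigns a distribution of $\sigma$ on $[t,\infty]$ to every history $(\theta_\tau,\tau,t)$ at which evidence is still held. These distributions are linked by conditioning whenever possible. An equilibrium requires optimality at every such history and Bayes' rule wherever it applies. Silence always has positive probability, so the strategy determines $p_t:=\Pr(\theta_t=1\mid\sigma>t)$. With timestamps, the evidence itself determines the belief after any disclosure, on or off path.

\paragraph{Belief evolution.}
Put $\Lambda:=\lambda_0+\lambda_1$, $p^*:=\lambda_0/\Lambda$, and $\rho:=r+\Lambda$. The unconditional belief at $t$, and the beliefs given good and bad evidence dated $s\leq t$, are
\[
\phi_t=p^*+(p_0-p^*)e^{-\Lambda t},\quad
q^{G,s}_t=p^*+(1-p^*)e^{-\Lambda(t-s)},\quad
q^{B,s}_t=p^*-p^*e^{-\Lambda(t-s)}.
\]
Define the \emph{value} of a belief $x$ held at date $t$ to be $e^{\Lambda t}(x-p^*)$. Each of the three paths above has constant value. The values of no evidence, of the sender's evidence, and of silence are, respectively,
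\[
v_0:=p_0-p^*,\qquad V:=e^{\Lambda\tau}(\theta_\tau-p^*),\qquad z_t:=e^{\Lambda t}(p_t-p^*).
\]
Good evidence has $V>v_0$ and bad evidence has $V<v_0$. Moreover, $\E[V\mid\tau]=v_0$, and $V$ is bounded on $\{\tau\leq t\}$.

Write $\E[X;A]$ for $\E[X\mathbf 1_A]$. Silence pools no evidence with withheld evidence, so for every strategy, date $t$, and real number $c$,
\begin{align}
\Pr(\sigma>t)(z_t-c)&=e^{-\mu t}(v_0-c)+\E[V-c;\ \tau\leq t<\sigma]\label{eq:pool}\\
&=v_0-c-\E[V-c;\ \sigma\leq t].\label{eq:out}
\end{align}
The second line uses $\E[V-c;\tau\leq t]=(1-e^{-\mu t})(v_0-c)$. In particular, $z$ is right-continuous.

Finally, suppose that disclosure at $T$ induces a belief of value $y$. That value then stays constant. Since $e^{-ru}(p_u-p^*)=e^{-\rho u}z_u$, the sender's payoff from date $t\leq T$ onward is, up to an increasing affine transformation,
\begin{equation}\label{eq:payoff}
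\int_t^T e^{-\rho u}z_u\,du+\frac{e^{-\rho T}}{\rho}\,y.
\end{equation}
The integral converges at $T=\infty$ because $e^{-\rho u}|z_u|\leq e^{-ru}$.

\section{Timestamps}\label{sec:ts}

\subsection{Equilibrium characterization}

With timestamps, evidence of value $v$ induces $y=v$ whenever it is disclosed. Up to a constant, \eqref{eq:payoff} becomes
\begin{equation}\label{eq:stop}
\int_t^T e^{-\rho u}(z_u-v)\,du.
\end{equation}
Waiting pays while $z_u>v$ and costs while $z_u<v$. A sender might accept a temporary loss if he expected $z$ to recover, but we show that in equilibrium it never does. He therefore discloses as soon as $z$ has fallen to $v$.

Consequently, the evidence withheld at $t$ is the evidence that has arrived and is worth less than $z_t$. By \eqref{eq:pool}, $z_t$ must then be a zero of
\begin{equation}\label{eq:F}
F(t,c):=e^{-\mu t}(v_0-c)-\E[(c-V)^+;\ \tau\leq t].
\end{equation}
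This is the threshold equation of \citet{Dye} and \citet{JK}, and it involves only primitives. Its unique root $m_t$ falls continuously over time.

To state the result in the original units, define for $t\geq s$
\begin{equation}\label{eq:dagger}
p^\dagger_{t,s}:=\frac{e^{-\mu t}\phi_t+\int_s^t\mu e^{-\mu u}(1-\phi_u)q^{B,u}_t\,du}{e^{-\mu t}+\int_s^t\mu e^{-\mu u}(1-\phi_u)\,du}.
\end{equation}
This is the belief at $t$ if silence means either no evidence or bad evidence dated after $s$.

\begin{theorem}[Kolb and Zhou]\label{thm:ts}
With timestamps, the game has exactly one equilibrium. In it:
\begin{enumerate}
\item[(i)] Good evidence is disclosed at once at every history, on or off path.
\item[(ii)] If $\lambda_0=0$, bad evidence is withheld forever.
\item[(iii)] If $\lambda_0>0$, then for each $s\geq0$ the equation $q^{B,s}_{s+a}=p^\dagger_{s+a,s}$ has exactly one solution $a=a^*(s)$ in $(0,\infty)$. Bad evidence dated $s$ is disclosed at $s+a^*(s)$, and at once at any later history at which it is still held.
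\end{enumerate}
\end{theorem}

\subsection{Equilibrium properties}

The proof shows that the equilibrium no-disclosure belief is $p_t=p^*+e^{-\Lambda t}m_t$. The discount rate does not appear in \eqref{eq:F}, so it does not affect the equilibrium. The same equation gives Kolb and Zhou's version of the Minimum Principle.

\begin{proposition}\label{prop:min}
At no date does any strategy induce a lower no-disclosure belief than the equilibrium strategy of Theorem \ref{thm:ts}.
\end{proposition}

\section{No timestamps}\label{sec:nts}

Without timestamps, a disclosure at $t$ is valued at the average $y_t$ of the evidence it could represent. By \eqref{eq:payoff}, a sender ranks the disclosure dates available to him by
\begin{equation}\label{eq:U}
U(T):=\int_0^Te^{-\rho u}z_u\,du+\frac{e^{-\rho T}}{\rho}\,y_T,
\qquad\text{where}\qquad \rho e^{\rho t}U'(t)=\dot y_t-\rho(y_t-z_t)
\end{equation}
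wherever $y$ is differentiable and $z$ is continuous. Following Kolb and Zhou, call the belief after an unexpected disclosure \emph{neutral} if it conditions only on the sender's holding undisclosed evidence of that kind.

\subsection{Good evidence: purging in closed form}\label{sec:good}

Let $\lambda_0=0$, and write $\lambda:=\lambda_1$ and $k:=\lambda+\mu$. Disclosing bad evidence sends the belief to zero forever, whereas $p_t>0$, so bad evidence is never disclosed.

\begin{definition}[Kolb and Zhou]
A \emph{three-phase equilibrium} is described by dates $0\leq\Tund\leq\Tbar<\infty$ and a continuous function $\kappa>0$ on $(\Tund,\Tbar)$. During \emph{stockpiling}, $[0,\Tund)$, good evidence is withheld and off-path beliefs are neutral. During \emph{purging}, $[\Tund,\Tbar)$, the disclosure date has no atoms from the receiver's perspective, and on $(\Tund,\Tbar)$ good evidence of every age is disclosed at hazard rate $\kappa_t$. During \emph{transparency}, $[\Tbar,\infty)$, good evidence is disclosed at once.
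\end{definition}

Thus $y_t$ is the mean value of the undisclosed good evidence before $\Tbar$, and $y_t=e^{\lambda t}$ after $\Tbar$. Good evidence arrives with density $g_t:=\mu p_0e^{-kt}$, and $n_t:=1-\int_0^tg_u\,du>0$ is the probability that none has arrived. We show that $U'$ has the sign of the derivative of the index
\begin{equation}\label{eq:h}
h_t:=e^{-\rho t}\left(n_ty_t-p_0e^{-\mu t}\right).
\end{equation}
The index depends on the strategy only through $y_t$. Let $\hund$ be the index when nothing is ever disclosed, so that $y_t$ equals
\[
y^0_t:=\frac{k(1-e^{-\mu t})}{\mu(1-e^{-kt})},\qquad y^0_0:=1.
\]
Let $\hbarr$ be the index when $y_t=e^{\lambda t}$. Both curves turn out to be single-peaked. In equilibrium, the index climbs $\hund$ to its peak, stays level until it meets the falling part of $\hbarr$, and then follows $\hbarr$ down. The first two phases depend on the prior through the cutoffs
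\[
\pund:=\frac{r}{r+\lambda},\qquad \pbar:=\frac{r+\lambda/2}{r+\lambda}.
\]

\begin{theorem}[Kolb and Zhou, with an explicit solution]\label{thm:three}
Without timestamps and with $\lambda_0=0$, there is exactly one three-phase equilibrium. Stockpiling is nonempty if and only if $p_0>\pbar$, and purging is nonempty if and only if $p_0>\pund$.

Moreover, $\Tund$ is the maximizer of $\hund$, and $\Tbar$ is the last date at which $\hbarr$ equals $C:=\max\hund$. The belief just after good evidence is disclosed at $t\in[\Tund,\Tbar]$ is $(p_0e^{-kt}+Ce^{rt})/n_t$.
\end{theorem}

\subsection{Bad evidence: periodic bursts}

Now let $p_0=p^*$, which requires $\lambda_0>0$. If all bad evidence is released at regular dates, the game restarts after each release. The gap must be short enough that the sender waits for the next burst, and long enough that he does not skip it. Like Kolb and Zhou, we let the gap end at the first date at which the gain from waiting vanishes. One bound on the value of the stock then verifies the second requirement.

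\begin{theorem}[Kolb and Zhou]\label{thm:burst}
Without timestamps, let $p_0=p^*$. For all sufficiently large $r$, there are $\Delta>0$ and an equilibrium with neutral off-path beliefs in which good evidence is disclosed at once and bad evidence is held until the next multiple of $\Delta$.\footnote{Kolb and Zhou list date $0$ among the bursts. No stock exists at that date, and we read ``next'' so that bad evidence arriving at exactly $0$, a null event, waits until $\Delta$.}
\end{theorem}

\section{Discussion}\label{sec:disc}

The proof of Theorem \ref{thm:ts} rests on two facts: disclosed evidence keeps a constant value, and the arrival of evidence leaves the average value of the silent pool unchanged. The first is where timestamps matter. Without them, waiting changes the value that the receiver assigns to the evidence, which is the term $\dot y$ in \eqref{eq:U}, and the game no longer separates into static problems. Accordingly, uniqueness in Theorem \ref{thm:three} holds only within the three-phase class; Kolb and Zhou exhibit an age-dependent equilibrium outside it. Theorem \ref{thm:burst} asserts existence only.

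\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:ts}}

\begin{lemma}\label{lem:mono}
In any equilibrium with timestamps, $z$ is nonincreasing, and $V\geq z_\sigma$ almost surely on $\{\sigma<\infty\}$.
\end{lemma}

\begin{proof}
If $v<z_T$, then by \eqref{eq:stop} and right-continuity, disclosing slightly after $T$ is strictly better than disclosing at $T$. This proves the second claim.

Suppose that $a<b$ and $c:=z_a<z_b$. Let $t_0:=\sup\{t\in[a,b]:z_t\leq c\}$. By right-continuity, $z\geq c$ on $[t_0,b]$, so evidence disclosed in $[t_0,b]$ has $V\geq c$ almost surely. Choose $t_j\leq t_0$ with $t_j\to t_0$ and $z_{t_j}\leq c$. Subtracting \eqref{eq:out} at $t_j$ from \eqref{eq:out} at $b$ gives
\[
0<\Pr(\sigma>b)(z_b-c)\leq-\E[V-c;\ t_j<\sigma\leq b]\leq-\E[V-c;\ t_j<\sigma<t_0].
\]
The last term tends to zero, a contradiction.
\end{proof}

\begin{lemma}\label{lem:root}
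For each $t$, the function $F(t,\cdot)$ has a unique zero $m_t$. The path $m$ is continuous and strictly decreasing, with $m_0=v_0$.
\end{lemma}

\begin{proof}
$F$ is continuous, is strictly decreasing in $c$, and tends to $+\infty$ as $c\to-\infty$. Also $F(0,v_0)=0$, and $F(t,v_0)<0$ for $t>0$ because bad evidence has $V<v_0$. So the zero exists, is unique, and is continuous in $t$, with $m_t<m_0=v_0$ for $t>0$. For $c<v_0$, $F$ is strictly decreasing in $t$. Hence so is $m$.
\end{proof}

\noindent\textbf{Uniqueness.}
Fix an equilibrium and a date $t$, and suppose $\tau\leq t$. If $V>z_t$, Lemma \ref{lem:mono} makes the integrand in \eqref{eq:stop} negative from $t$ onward, so $\sigma\leq t$ almost surely. If $V<z_t$, then $\sigma>t$ almost surely, since $\sigma\leq t$ would give $V\geq z_\sigma\geq z_t$. Thus \eqref{eq:pool} with $c=z_t$ reads $0=F(t,z_t)$, and $z_t=m_t$.

Since $m$ is continuous and strictly decreasing, \eqref{eq:stop} with $z=m$ has a unique maximizer. A sender holding evidence of value $v$ at any date $t$, on or off path, must disclose at
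\begin{equation}\label{eq:rule}
\max\{t,D(v)\},\qquad D(v):=\inf\{u\geq0:m_u\leq v\},\qquad\inf\emptyset:=\infty.
\end{equation}
This determines the strategy, and with it all beliefs.

\medskip\noindent\textbf{Existence.}
Under the strategy \eqref{eq:rule}, the event $\{\tau\leq t<\sigma\}$ is $\{\tau\leq t,\ V<m_t\}$. So \eqref{eq:pool} with $c=m_t$ gives $\Pr(\sigma>t)(z_t-m_t)=F(t,m_t)=0$. Hence $z=m$, against which \eqref{eq:rule} is optimal at every history.

\medskip\noindent\textbf{Disclosure dates.}
Good evidence has $v>v_0=m_0$, so $D(v)=0$. This is (i).

If $\lambda_0=0$, then $V\geq0$ and bad evidence has value $0$. Since $F(t,0)=e^{-\mu t}p_0>0$, we have $m_t>0$ for all $t$, so $D(0)=\infty$. This is (ii).

If $\lambda_0>0$, bad evidence dated $s$ has value $v=-p^*e^{\Lambda s}$. The evidence worth less than $v$ is exactly the bad evidence dated after $s$. So for $t\geq s$,
\[
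F(t,v)=e^{-\mu t}(v_0-v)-p^*\int_s^t\mu e^{-\mu u}(1-\phi_u)\left(e^{\Lambda u}-e^{\Lambda s}\right)du.
\]
This is positive at $t=s$, strictly decreasing, and eventually negative. It therefore has one zero in $(s,\infty)$, and that zero is $D(v)$. The right side also equals $e^{\Lambda t}(p^\dagger_{t,s}-q^{B,s}_t)$ times the denominator in \eqref{eq:dagger}. So $a^*(s)=D(v)-s$ is the unique solution in (iii), and \eqref{eq:rule} gives the stated behavior.\qed

\subsection{Proof of Proposition \ref{prop:min}}

Under any strategy, $\E[V-m_t;\tau\leq t<\sigma]\geq-\E[(m_t-V)^+;\tau\leq t]$. By \eqref{eq:pool}, $\Pr(\sigma>t)(z_t-m_t)\geq F(t,m_t)=0$.\qed

\subsection{Proof of Theorem \ref{thm:three}}

\subsubsection{The index}

Consider any strategy of three-phase form, and let $G_t$ be the probability that good evidence has arrived and is undisclosed at $t$. Then $\Pr(\sigma>t)=n_t+G_t$. Bad evidence has value $0$, so \eqref{eq:pool} gives
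\begin{equation}\label{eq:z}
(n+G)z=p_0e^{-\mu t}+Gy.
\end{equation}
On $(0,\Tbar)$, $G$ is positive, and $G$ and $Gy$ are continuous because there are no atoms. Away from $\Tund$, with $\kappa=0$ during stockpiling,
\begin{equation}\label{eq:flow}
\dot G=g-\kappa G,\qquad \frac{d}{dt}(Gy)=ge^{\lambda t}-\kappa Gy.
\end{equation}
Eliminating $\kappa$ yields
\begin{equation}\label{eq:y}
G\dot y=g(e^{\lambda t}-y).
\end{equation}
Since $1<y_t<e^{\lambda t}$ on $(0,\Tbar)$, $y$ is continuous at $0$. By \eqref{eq:y}, it is continuously differentiable with $\dot y>0$ on all of $(0,\Tbar)$, including at $\Tund$. Equations \eqref{eq:z} and \eqref{eq:y} also hold after $\Tbar$, where $G=0$ and $y=e^{\lambda t}$.

\begin{lemma}\label{lem:index}
At every $t>0$ other than $\Tbar$, $\dot h=\rho(n+G)U'$.
\end{lemma}

\begin{proof}
Let $w:=ny-p_0e^{-\mu t}=e^{\rho t}h$. By \eqref{eq:z}, $w=(n+G)(y-z)$. By \eqref{eq:y}, $\dot w=n\dot y+g(e^{\lambda t}-y)=(n+G)\dot y$. Hence $e^{\rho t}\dot h=\dot w-\rho w=(n+G)[\dot y-\rho(y-z)]$. Now apply \eqref{eq:U}.
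\end{proof}

When nothing is disclosed, $n+G=1$ and $z=p_0$, so $\hund_t=e^{-\rho t}(y^0_t-p_0)$. Both $\hund$ and $\hbarr$ start at $1-p_0$, and $0<\hund_t<\hbarr_t\leq e^{-rt}$ for $t>0$.

\begin{lemma}\label{lem:peaks}
There is $t_L\geq0$ such that the derivative of $\hund$ is positive on $(0,t_L)$ and negative on $(t_L,\infty)$. The same holds for $\hbarr$ and some $t_H\geq0$. We have $t_L>0$ if and only if $p_0>\pbar$, and $t_H>0$ if and only if $p_0>\pund$. Also, $\ddot y^0<\rho\dot y^0$ for $t>0$.
\end{lemma}

\begin{proof}
Both curves are positive and tend to zero, so each has a negative derivative somewhere. It is enough to show that each derivative is a positive multiple of a strictly decreasing function, and to find the sign of that function at $0$.

The derivative of $\hbarr$ is $e^{-rt}(\rho p_0e^{-kt}-rn_t)$. The factor in parentheses starts at $\rho p_0-r=\rho(p_0-\pund)$ and has derivative $(r\mu-\rho k)p_0e^{-kt}<0$.

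When nothing is disclosed, $G/g=\ell:=(e^{kt}-1)/k$, and the age $a\in[0,t]$ of good evidence has density $e^{ka}/\ell$. So \eqref{eq:y} and the substitution $e^{ka}=1+k\ell\xi$ give
\[
e^{-\lambda t}\dot y^0=\frac{1}{\ell^2}\int_0^te^{ka}(1-e^{-\lambda a})\,da=\int_0^1\frac{f(\ell\xi)}{\ell}\,d\xi,
\qquad f(x):=1-(1+kx)^{-\lambda/k}.
\]
The function $f$ is increasing and concave, with $f(0)=0$ and $f'(0)=\lambda$. So the last integral is positive, decreases in $t$, and starts at $\lambda/2$. In particular, $\ddot y^0\leq\lambda\dot y^0<\rho\dot y^0$. The derivative of $\hund$ is $e^{-\rho t}[\dot y^0-\rho(y^0-p_0)]$. The bracket is therefore strictly decreasing, and it starts at $\lambda/2-\rho(1-p_0)=\rho(p_0-\pbar)$.
\end{proof}

\subsubsection{Uniqueness}

Fix a three-phase equilibrium. If $\Tbar=0$, then $U$ must be nonincreasing. By Lemmas \ref{lem:index} and \ref{lem:peaks}, $t_H=0$ and hence $t_L=0$. The equilibrium is then the one in the theorem.

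Suppose $\Tbar>0$. If $y_{\Tbar-}<e^{\lambda\Tbar}$, then $U$ jumps up at $\Tbar$. Waiting until just after $\Tbar$ is then strictly better than disclosing shortly before $\Tbar$, or in an atom at $\Tbar$, and the strategy prescribes one of these. So $y_{\Tbar-}=e^{\lambda\Tbar}$ and $y$ is continuous. Since $y^0_t<e^{\lambda t}$ for $t>0$, we also get $\Tund<\Tbar$.

The hazard rate is positive during purging, so the continuous function $U$ is constant there. After $\Tbar$, $U$ must be nonincreasing. Lemmas \ref{lem:index} and \ref{lem:peaks} give
\begin{equation}\label{eq:level}
h_t=\hund_{\Tund}=\hbarr_{\Tbar}\quad\text{for }t\in[\Tund,\Tbar],\qquad\text{and}\qquad\Tbar\geq t_H.
\end{equation}

We claim that $\Tund=t_L$. If $\Tund>0$, then $h$ is differentiable at $\Tund$, so $\hund$ has derivative zero there and $\Tund=t_L$. Suppose $\Tund=0$. Later evidence is weakly more likely to be still undisclosed at any given date, so $y\geq y^0$. Thus $\hund_t\leq h_t=\hund_0$ on $[0,\Tbar]$, which forces $t_L=0$.

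Now \eqref{eq:level} determines $\Tbar$, and with \eqref{eq:h} it gives
\begin{equation}\label{eq:sol}
n_ty_t=p_0e^{-\mu t}+Ce^{\rho t}\qquad\text{on }[\Tund,\Tbar].
\end{equation}
Then \eqref{eq:y} determines $G$, and \eqref{eq:flow} determines $\kappa$.

\subsubsection{Existence}

If $p_0\leq\pund$, then $\hbarr$ is decreasing. By Lemma \ref{lem:index}, immediate disclosure is optimal at every history when it is expected.

Let $p_0>\pund$. Set $\Tund=t_L$ and $C=\hund_{t_L}$, and let $\Tbar$ be the date at which the falling part of $\hbarr$ reaches $C$. Either $t_L>0$ and $\hbarr_{t_L}>C$, or $t_L=0<t_H$ and $\hbarr_0=C$. In both cases $\Tbar$ exists, $\Tbar>\Tund$, and $\hbarr>C$ on $(\Tund,\Tbar)$. Define $y$ by \eqref{eq:sol}. Then $y<e^{\lambda t}$ on $(\Tund,\Tbar)$, with equality at $\Tbar$. We must show that a positive hazard rate generates this path.

Differentiating \eqref{eq:sol} once, and then again, gives
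\begin{gather}
n\dot y+g(e^{\lambda t}-y)=\rho Ce^{\rho t},\label{eq:d1}\\
n(\ddot y-\rho\dot y)=gA,\qquad A:=2\dot y+(k+\rho)(e^{\lambda t}-y)-\lambda e^{\lambda t}.\label{eq:d2}
\end{gather}
Up to the factor $e^{\lambda t}$, $A$ is the quantity whose sign Kolb and Zhou also track.

\begin{lemma}\label{lem:A}
On $(\Tund,\Tbar]$, $A>0$. On $[\Tund,\Tbar]$, $\dot y>0$.
\end{lemma}

\begin{proof}
We first show that $\dot y>0$ and $A\geq0$ at $\Tund$. If $\Tund=0$, then $y_0=1$, $\dot y_0=\rho(1-p_0)$, and $A_0=2\rho(\pbar-p_0)\geq0$. If $\Tund>0$, then $y$ and $y^0$ agree to first order at $\Tund$, because $C$ and $\hund$ do. Differentiating \eqref{eq:y} along $y^0$, where $\dot G=g$, gives $g\lambda e^{\lambda t}=(2g+kG)\dot y^0+G\ddot y^0$. Hence $gA=G(\rho\dot y^0-\ddot y^0)>0$ at $\Tund$, by Lemma \ref{lem:peaks}.

Next, consider any date in $[\Tund,\Tbar]$ at which $A=0$ and $\dot y>0$. There \eqref{eq:d2} gives $\ddot y=\rho\dot y$ and $2\dot y\leq\lambda e^{\lambda t}$, so
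\[
\dot A=(r-\mu)\dot y+\lambda(\mu+\rho)e^{\lambda t}>0.
\]
It follows that $A>0$ just after $\Tund$. As long as $A\geq0$, \eqref{eq:d2} makes $e^{-\rho t}\dot y$ nondecreasing, so $\dot y$ stays positive. A first zero of $A$ after $\Tund$ would therefore have $\dot A>0$, which is impossible.
\end{proof}

Define $G:=g(e^{\lambda t}-y)/\dot y$. It is positive on $(\Tund,\Tbar)$ and zero at $\Tbar$. At $\Tund$ it equals the accumulated stock, by first-order agreement of $y$ and $y^0$ if $\Tund>0$, and because both are zero otherwise. Define $\kappa:=(g-\dot G)/G$. Equation \eqref{eq:d1} says that $(n+G)\dot y=\rho Ce^{\rho t}$, and differentiating it gives
\[
\kappa=\frac{(n+G)(\ddot y-\rho\dot y)}{G\dot y}.
\]
This is continuous and positive on $(\Tund,\Tbar)$ by \eqref{eq:d2} and Lemma \ref{lem:A}.

By construction, $G$ and $Gy$ solve the linear equations \eqref{eq:flow} with the correct values at $\Tund$. Since $\kappa>0$, the gap between two solutions cannot grow, so $G$ and $y$ are the stock and mean value that $\kappa$ generates. The stock is continuous and empties at $\Tbar$, so there are no atoms.\footnote{If $\Tund=0$ and $\kappa$ is not integrable at $0$, evidence arriving at exactly $0$ is disclosed at once. This is a null event, and the sender is indifferent.}

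Finally, $U$ is continuous on $[0,\infty]$. By Lemmas \ref{lem:index} and \ref{lem:peaks}, it increases until $\Tund$, is constant until $\Tbar$, and decreases afterward. So the strategy is optimal at every history. The claims about which phases are nonempty follow from Lemma \ref{lem:peaks}, and the belief after disclosure is $e^{-\lambda t}y_t$.\qed

\subsection{Proof of Theorem \ref{thm:burst}}

Under the proposed strategy, silence just after a burst means that no evidence has arrived, and the belief is $p^*$. We restart the clock at each burst. Let $\beta:=\mu(1-p^*)$ and
\[
B_t:=(1-p^*)(1-e^{-\mu t}),\qquad N_t:=e^{-\mu t}+B_t,\qquad M_t:=p^*\beta\int_0^te^{(\Lambda-\mu)u}\,du.
\]
Within a period, $B$ is the stock of bad evidence, $N$ is the probability of silence, and $-M$ is the total value of the stock. Since $v_0=0$, we have $z=-M/N$. Disclosed bad evidence is valued at $y=-M/B$, both between bursts and at $t=\Delta$.

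\medskip\noindent\textbf{Good evidence.}
Disclosure at any date moves the belief to $1$ and yields the same continuation payoff, which exceeds $p^*/r$. Waiting yields a flow of at most $p^*$. So immediate disclosure is optimal.

\medskip\noindent\textbf{Bad evidence between bursts.}
Put $I_t:=\int_0^te^{(\mu-\Lambda)a}\,da$ and
\[
x_t:=-\frac{e^{-\Lambda t}y_t}{p^*}=\frac{\beta e^{-\mu t}I_t}{B_t}=\frac{I_t}{\int_0^te^{\mu a}\,da}\in(0,1).
\]
Direct calculation gives $\dot y-\rho(y-z)=p^*e^{(\Lambda-\mu)t}[\rho x/N-\beta(1-x)/B]$. By \eqref{eq:U}, $U'$ has the sign of $\rho-R_t$, where
\[
R:=\frac{\beta N(1-x)}{Bx}=(1-x)\left(\frac{\beta}{x}+\frac1I\right).
\]
The function $R$ is continuous and does not depend on $r$. As $t\downarrow0$, $1-x\sim\Lambda t/2$ and $I\sim t$, so $R\to\Lambda/2<\rho$. As $t\to\infty$, $x\to0$, so $R\to\infty$. Let $\Delta$ be the first date at which $R=\rho$. Then $U$ increases on $[0,\Delta]$, so waiting for the next burst is better than disclosing before it.

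As $r\to\infty$, $\Delta\to\infty$. Since $\lim_{t\to\infty}I_t>1/\Lambda$, for large $r$ we have $\Delta\geq1$ and $1/I_\Delta<\Lambda$. Then $\rho=R_\Delta<\beta/x_\Delta-\beta+\Lambda$, that is,
\begin{equation}\label{eq:x}
x_\Delta<\frac{\beta}{r+\beta}.
\end{equation}

\medskip\noindent\textbf{Bad evidence at a burst.}
With the clock restarted, \eqref{eq:payoff} equals $-p^*x_\Delta/\rho$ for disclosing now. For disclosing at the next burst, it is less than $-\int_0^1e^{-\rho u}(M_u/N_u)\,du$. By \eqref{eq:x}, disclosing now is better if
\begin{equation}\label{eq:part}
\frac{\rho}{p^*\beta}\int_0^1e^{-\rho u}\frac{M_u}{N_u}\,du\geq\frac1{r+\beta}.
\end{equation}
On $[0,1]$, $M_u/(p^*\beta N_u)=u+\tfrac12(\Lambda-\mu+2\mu p^*)u^2+O(u^3)$. The two sides of \eqref{eq:part} are therefore
\[
\frac1\rho+\frac{\Lambda-\mu+2\mu p^*}{\rho^2}+O(\rho^{-3})
\qquad\text{and}\qquad
\frac1\rho+\frac{\Lambda-\mu+\mu p^*}{\rho^2}+O(\rho^{-3}),
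\]
so \eqref{eq:part} holds for large $r$. By periodicity, each burst is then better than the following one. It is thus better than every later date and, in the limit, than never disclosing.\qed

\end{document}
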